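# A Short Proof of the Rates for Differentially Private Optimization with Sparse Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazi, Guzmán, Kamath, Kumar and Manurangsi proved that differentially private (DP) optimization admits nearly dimension-independent rates when individual gradients are sparse. We give a short proof of their rates from textbook facts. For nonconvex losses, full-batch gradient descent with projected noisy gradients replaces compressed sensing, bias reduction, random stopping and boosting. It also improves the gradient norm from $(\varepsilon n)^{-1/4}$ to $(\varepsilon n)^{-1/3}$, up to logarithms. For convex losses, one proximal inequality handles both the empirical and the population risk, and a change of coordinates gives the pure-DP rate without smoothness. We also prove the accompanying bounds for sparse mean estimation directly.

## 1 Introduction

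A model trained on personal records can leak them, and differential privacy is the standard way to limit the leak [DR14]. For general losses, its cost grows polynomially with the number $d$ of parameters [BST14]. Models with embedding tables have very large $d$. However, each example touches few rows of a table, so its gradient has few nonzero entries.

Ghazi et al. [GGK+24] showed that such sparsity makes the dependence on $d$ logarithmic. Much of their proof is spent building an accurate private gradient estimator and then reducing its bias. We show that the simplest estimator in their paper is already accurate enough, and that its bias can be left alone.

### 1.1 Our Results

Let $f(x,z)$ be a loss on a closed convex set $\mathcal X\subseteq\mathbb R^d$. A dataset $S=(z_1,\dots,z_n)$ has empirical risk $F_S=\frac1n\sum_i f(\cdot,z_i)$, and a distribution $\mathcal D$ has population risk $F_{\mathcal D}=\mathbb E_{z\sim\mathcal D}f(\cdot,z)$. We always assume, for some $1\le s\le d$, that
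$$\|\nabla f(x,z)\|_0\le s,\qquad \|\nabla f(x,z)\|_2\le L\qquad\text{for all }x,z.$$
For nonsmooth convex losses, $\nabla f$ is a choice of subgradient. We are given a starting point $x^0\in\mathcal X$, and use the following assumptions where indicated.

- **(A.1) Convexity.** Each $f(\cdot,z)$ is convex, and the risk under study has a minimizer $x^*$ with $\|x^0-x^*\|_2\le D$.
- **(A.2) Smoothness.** $\mathcal X=\mathbb R^d$, and each $\nabla f(\cdot,z)$ is $H$-Lipschitz.
- **(A.3) Bounded range.** $f(x,z)-f(y,z)\le B$ for all $x,y,z$.

For $\varepsilon>0$ and $0<\delta,\beta\le1/2$, put
$$\alpha=\frac{\big[(s\ln(ed/s)+\ln(1/\beta))\,\ln(1/\delta)\big]^{1/4}}{\sqrt{\varepsilon n}},\qquad \rho=\frac{s\ln(d/\beta)}{\varepsilon n}.$$
Statements about $(\varepsilon,\delta)$-DP assume $\varepsilon\le1$, and $\lesssim$ hides absolute constants.

**Theorem 1.1 (Main theorem).** *Each of the following guarantees is attainable with probability $1-\beta$.*

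*(a) Under (A.2), if $F_S(x^0)-\inf F_S\le\Gamma$, an $(\varepsilon,\delta)$-DP algorithm finds $\hat x$ with*
$$\|\nabla F_S(\hat x)\|_2^2\lesssim \sqrt{\Gamma H}\,L\alpha .$$

*(b) Under (A.1), an $(\varepsilon,\delta)$-DP algorithm has excess empirical risk $\lesssim LD\alpha$.*

*(c) Under (A.1), an $\varepsilon$-DP algorithm has excess empirical risk $\lesssim LD\rho^{1/3}$.*

*(d) If $S\sim\mathcal D^n$, then (b) and (c) hold for the excess population risk after adding $LD\sqrt{\ln(1/\beta)/n}$.*

*(e) In (c), the factor $LD$ can be replaced by $(L^2D^4H)^{1/3}$ under (A.2), and by $(L^2D^2B)^{1/3}$ under (A.3).*

This contains all the new optimization rates of [GGK+24], collected in their Table 2, including the high-probability versions. We read their $\ln(d/s)$ as $\ln(ed/s)$.

- Since $\alpha\lesssim[s\ln(ed/s)\ln^2(1/(\beta\delta))]^{1/4}/\sqrt{\varepsilon n}$, parts (a) and (b) give the rates of their Theorems 5.7, 5.8 and 6.1. The nonconvex rate is for the squared norm, as in their Theorem 5.8.
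- Since $s\ln(ed/s)+\ln(1/\beta)\lesssim s\ln(d/\beta)$, parts (b) and (d) give the approximate-DP rates of their Theorems 7.1 and 7.6.
- Part (e) gives the pure-DP rates of their Theorems 7.1 and 7.5. The latter is normalized to $D=1$.
- The pure-DP case of their Theorem 7.6 assumes (A.1)–(A.3) together, which forces the losses to be constant in $x$. Part (d) gives the rate in their table under (A.1) alone.

The table below compares the proofs.

| Result | Proof in [GGK+24] | Proof here |
|---|---|---|
| Mean estimation with $\ln(d/s)$ | Random measurements, restricted isometry, stable recovery, approximate Carathéodory | Projection and one Gaussian integral |
| Stationary points | The above, multilevel debiasing, subsampling, a privacy filter, stopping times, private selection | Projection and the descent inequality |
| Population risk | High-probability generalization theorem for stable algorithms | A telescoping sum and Azuma's inequality |
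| Pure-DP cube-root rate | Two algorithms, each with an extra hypothesis | Laplace noise on signed squares |

In Section 3 we estimate a mean by adding noise and projecting. Section 4 gives the lower bounds, and is not needed for Theorem 1.1.

In Section 5 we prove (a), which is the main simplification. The analysis in [GGK+24] charges a gradient bias $u$ at cost $L\|u\|_2$, which makes full batches look too expensive. A gradient step of size $1/H$ pays only $\|u\|_2^2$. At that price a fixed number of full-batch steps suffices.

In Section 6 we prove (b)–(e) by output perturbation.

### 1.2 Related Work

We know of no earlier proof of these rates other than [GGK+24]. Recent work on private sparse estimation [CSS26] concerns a sparse mean rather than sparse data points.

Several ideas are retained from [GGK+24]: projecting onto a convex relaxation of the sparse vectors, the block layout of the hard datasets, and following output perturbation [CMS11] by a non-Euclidean projection. Part (b) is their argument in a sharper norm, and part (e) condenses their two pure-DP arguments. All of these steps are proved below.

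The other ingredients are also known.

- The projection mechanism and its analysis are from [NTZ13], and the Gaussian width in Lemma 2.3 appears in [PV13].
- Inequality (3) is the standard descent lemma for inexact gradients; see [AS20]. Noisy full-batch descent was used to find stationary points in [WYX17, SSTT21].
- Stable one-pass methods and proximal steps appear in private optimization in [BFTT19, FKT20]. Lemma 6.1 combines the regret bound for implicit updates [KB10] with online-to-batch conversion [CCG04].
- The signed square is the Mazur map [Maz29].
- Section 4 uses the packing principle [HT10], fingerprinting with a uniform prior [BUV14, BSU17], and repetition of rows to gain the dependence on $\delta$ [SU16].

Our contribution is to show that these elementary tools suffice. We have not seen the improved stationarity rate, or this use of the Mazur map, elsewhere.

### 1.3 Future Directions

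Our nonconvex algorithm makes $T$ passes over the data, whereas that of [GGK+24] uses $O(n)$ gradient evaluations. It would be useful to obtain the improved rate at that cost. We do not know whether this rate is optimal. We also do not address the gap between the exponents $1/3$ and $1/2$ for pure-DP convex optimization.

## 2 Notation and Preliminaries

Write $\|\cdot\|=\|\cdot\|_2$, and let $\mathcal S_s^d$ be the set of $s$-sparse vectors of norm at most $L$. It lies in the symmetric convex body
$$\mathcal K=\{g:\ \|g\|_2\le L,\ \|g\|_1\le L\sqrt s\}.$$
We measure noise in the norm
$$\|u\|_*:=\max_{g\in\mathcal K}\langle g,u\rangle\ \le\ L\min\{\|u\|_2,\ \sqrt s\,\|u\|_\infty\}.\tag{1}$$

Two datasets are neighbors if they differ in one entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in\mathcal E]+\delta$ for all neighbors $S,S'$ and events $\mathcal E$. It is $\varepsilon$-DP, or pure-DP, if this holds with $\delta=0$. The sensitivity of a map is the largest distance between its values on neighbors. Post-processing preserves DP.

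**Fact 2.1 (Basic mechanisms; [DR14], and [BS16] for (b)).**

*(a) Adding i.i.d. Laplace noise of scale $\Delta/\varepsilon$ to a map of $\ell_1$-sensitivity $\Delta$ is $\varepsilon$-DP. The noise satisfies $\|\xi\|_\infty\le(\Delta/\varepsilon)\ln(d/\beta)$ with probability $1-\beta$.*

*(b) Adding independent $\mathsf N(0,\sigma^2I)$ noise to $T$ adaptively chosen maps of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP if $\sigma=2\Delta\sqrt{T\ln(1/\delta)}/\varepsilon$.*

*(c) Given $N$ scores of sensitivity $\Delta$, the exponential mechanism is $\varepsilon$-DP. With probability $1-\beta$ it selects a score within $(2\Delta/\varepsilon)\ln(N/\beta)$ of the minimum.*

**Fact 2.2 (Gaussian concentration and Azuma–Hoeffding).**

*(a) If $\psi$ is $1$-Lipschitz and $\xi\sim\mathsf N(0,\sigma^2I)$, then $\psi(\xi)\le\mathbb E\psi(\xi)+\sigma\sqrt{2\ln(1/\beta)}$ with probability $1-\beta$.*

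*(b) Suppose each of $n$ adapted random variables lies in a fixed interval of length $c$. Their sum exceeds the sum of their conditional means by $t$ with probability at most $e^{-2t^2/(nc^2)}$.*

**Lemma 2.3.** *Let $\xi\sim\mathsf N(0,\sigma^2I)$. Then $\mathbb E\|\xi\|_*\le2L\sigma\sqrt{s\ln(ed/s)}$, and with probability $1-\beta$,*
$$\|\xi\|_*\lesssim L\sigma\sqrt{s\ln(ed/s)+\ln(1/\beta)}.$$

*Proof.* Take $\sigma=1$ and $\tau=\sqrt{2\ln(d/s)}$. Write $\xi=\xi'+\xi''$, where $\xi'$ is $\xi$ clipped to $[-\tau,\tau]^d$. The normal density satisfies $\varphi(\tau+u)\le e^{-\tau^2/2}\varphi(u)$ for $u\ge0$, so
$$\mathbb E\|\xi''\|^2=2d\int_0^\infty u^2\varphi(\tau+u)\,du\le de^{-\tau^2/2}=s.$$
By (1), $\mathbb E\|\xi\|_*\le L\sqrt s\,(\tau+1)$, which gives the first claim. The second follows from Fact 2.2(a), since $\|\cdot\|_*$ is $L$-Lipschitz. ∎

## 3 Upper Bounds for Sparse Mean Estimation

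Let $\Pi$ be the Euclidean projection onto $\mathcal K$.

**Lemma 3.1.** *For all $v\in\mathcal K$ and $\xi\in\mathbb R^d$, we have $\|\Pi(v+\xi)-v\|^2\le\min\{2\|\xi\|_*,\|\xi\|^2\}$.*

*Proof.* Let $u=\Pi(v+\xi)-v$. Optimality of the projection gives $\langle u,u-\xi\rangle\le0$, so $\|u\|^2\le\langle u,\xi\rangle$. Use $u\in2\mathcal K$ for the first bound and Cauchy–Schwarz for the second. ∎

For a dataset in $(\mathcal S_s^d)^n$ with mean $\bar z$, we release $\hat z=\Pi(\bar z+\xi)$. Its error $\|\hat z-\bar z\|$ is always at most $2L$.

**Theorem 3.2.** *(a) With Laplace noise of scale $2L\sqrt s/(\varepsilon n)$, the estimator is $\varepsilon$-DP. Its root mean squared error is $\lesssim L\sqrt{sd}/(\varepsilon n)$, and with probability $1-\beta$ its error is $\lesssim L\min\{\sqrt\rho,\ \sqrt{sd}\ln(d/\beta)/(\varepsilon n)\}$.*

*(b) With Gaussian noise and $\sigma=4L\sqrt{\ln(1/\delta)}/(\varepsilon n)$, it is $(\varepsilon,\delta)$-DP. Its root mean squared error $R$ satisfies*
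$$R\lesssim L\min\Big\{\frac{[s\ln(ed/s)\ln(1/\delta)]^{1/4}}{\sqrt{\varepsilon n}},\ \frac{\sqrt{d\ln(1/\delta)}}{\varepsilon n}\Big\},$$
*and with probability $1-\beta$ its error is at most $R+\sigma\sqrt{2\ln(1/\beta)}$.*

*Proof.* The mean has $\ell_1$-sensitivity $2L\sqrt s/n$ and $\ell_2$-sensitivity $2L/n$, which gives privacy.

For (a), combine Lemma 3.1 with $\mathbb E\|\xi\|^2=8L^2sd/(\varepsilon n)^2$, and with (1) and the bound on $\|\xi\|_\infty$ in Fact 2.1(a).

For (b), Lemma 3.1 gives $R^2\le\min\{2\mathbb E\|\xi\|_*,d\sigma^2\}$, and Lemma 2.3 applies. The error is a $1$-Lipschitz function of $\xi$, so Fact 2.2(a) gives the tail bound. ∎

Part (b) is the compressed sensing bound [GGK+24, Theorem 3.4], without its extra restrictions on $\delta$.

## 4 Lower Bounds for Sparse Mean Estimation

In this section $L=1$ and $\varepsilon\le1$. We use group privacy, which follows by iterating the definition of DP: if $S,S'$ differ in at most $r$ entries, then
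$$\mathbb P[\mathcal A(S)\in\mathcal E]\le e^{r\varepsilon}\big(\mathbb P[\mathcal A(S')\in\mathcal E]+r\delta\big).$$

Both hard datasets consist of $b$ blocks, each with its own $n_0\le n$ data points and $d_0\le d$ coordinates. All other entries are zero. We take $b=\lfloor\min\{n/n_0,d/d_0\}\rfloor$ and show that the error is at least a constant times
$$\frac{n_0\sqrt b}{n}\ \gtrsim\ \min\Big\{\sqrt{\frac{n_0}{n}},\ \frac{n_0}{n}\sqrt{\frac d{d_0}}\Big\}.\tag{2}$$

### 4.1 Pure-DP

**Theorem 4.1.** *Let $s\le d/2$. For every $\varepsilon$-DP estimator there is a dataset in $(\mathcal S_s^d)^n$ on which, with probability at least $1/10$, its error is*
$$\gtrsim\min\Big\{1,\ \sqrt{\frac{s\ln(e+d/(\varepsilon n))}{\varepsilon n}},\ \frac{\sqrt{sd}}{\varepsilon n}\Big\}.$$

*Proof.* Set
$$q=\max\{2,\lfloor d/\max(s,\varepsilon n)\rfloor\},\quad d_0=sq,\quad n_0=\min\{n,\lfloor0.8\,s\ln(2q)/\varepsilon\rfloor\}\ge1,\quad k=bs.$$
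Split the coordinates of each block into $s$ groups of size $q$. In each of the $k$ groups, independently choose one of the $2q$ signed basis vectors uniformly. Every data point of a block is the sum of that block's $s$ choices, divided by $\sqrt s$.

On each group, the mean is the chosen vector times $\gamma=n_0/(n\sqrt s)$. Guess each choice by rounding the estimate to the nearest such candidate. Candidates are at least $\gamma\sqrt2$ apart, so every wrong guess costs squared error at least $\gamma^2/2$.

Let $\mathcal E$ be the event of at most $k/100$ wrong guesses. If the estimator is run on the all-zero dataset, its guesses are independent of the choices, so
$$\mathbb P[\mathcal E]\le\binom{k}{\lfloor k/100\rfloor}(2q)^{-0.99k}\le(100e)^{k/100}(2q)^{-0.99k}\le(2q)^{-0.9k}.$$
On the true dataset, group privacy multiplies this by at most $e^{\varepsilon bn_0}\le(2q)^{0.8k}$. Hence $\mathbb P[\mathcal E]\le4^{-0.1}<0.9$. Outside $\mathcal E$ the error is at least $\gamma\sqrt{k/200}$, which gives (2).

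It remains to evaluate (2). If $n_0=n$, it is $\gtrsim1$. Otherwise $s<\varepsilon n$ and $n_0\asymp s\ln(e+d/(\varepsilon n))/\varepsilon$. Then $\sqrt{n_0/n}$ has the order of the middle term of the theorem. The other term of (2) has order $\ln(2q)\sqrt{sd/q}/(\varepsilon n)$. If $q=2$, this is the last term of the theorem. If $q>2$, then $d/q\ge\varepsilon n$, so it dominates the middle term. ∎

### 4.2 Approximate-DP

**Theorem 4.2.** *Let $0<\delta\le1/(200n)$ and $\Lambda=\min\{s,\ln(1/(n\delta))\}$. For every $(\varepsilon,\delta)$-DP estimator there is a dataset in $(\mathcal S_s^d)^n$ on which, with probability at least $1/24$, its error is*
$$\gtrsim\min\Big\{1,\ \frac{(s\Lambda)^{1/4}}{\sqrt{\varepsilon n}},\ \frac{\sqrt{d\Lambda}}{\varepsilon n}\Big\}.$$

*Proof.* If $s\ge3600$, put $\ell=\min\{s/3600,\ln(1/(40n\delta))\}\ge1$ and $m_0=\lfloor\sqrt{s/\ell}/60\rfloor\ge1$. Otherwise replace $s$ by $1$, losing only a constant, and put $\ell=m_0=1$. Set
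$$r=\min\{n,\lfloor\ell/\varepsilon\rfloor\},\quad m=\min\{m_0,\lfloor n/r\rfloor\},\quad n_0=mr,\quad d_0=s,\quad k=bs.$$
Then $n_0\asymp\min\{n,\sqrt{s\Lambda}/\varepsilon\}$, so it suffices to prove the lower bound (2).

Draw $p$ uniformly from $[-1,1]^k$. Given $p$, draw a matrix $X\in\{\pm1\}^{m\times k}$ with independent entries and $\mathbb E[X_{ij}\mid p]=p_j$. Cut each row into $b$ pieces of length $s$. Each piece, divided by $\sqrt s$ and left in its own coordinates, is a data point repeated $r$ times.

The mean is $\gamma\bar X$, where $\bar X$ is the average row and $\gamma=n_0/(n\sqrt s)$. Let $Y$ be the estimate on these $k$ coordinates, divided by $\gamma$ and clipped to $[-1,1]^k$. We claim that
$$\mathbb E\|Y-\bar X\|_1\ge k/6.$$
Since $\|Y-\bar X\|_1\le2k$, this norm is then at least $k/12$ with probability at least $1/24$. On that event the error is at least $\gamma\sqrt k/12$, as required.

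*Case $s=1$.* Here $m=1$, and flipping the uniform sign $X_{1j}$ changes $r$ data points. By group privacy, $\theta=\mathbb P[Y_jX_{1j}\le0]$ satisfies $1-\theta\le e(\theta+r\delta)$. Thus $\theta\ge1/4$, and the claim follows.

*Case $s\ge3600$.* For the piece in row $i$ and columns $J$, let $Z_{iJ}=\sum_{j\in J}Y_j(X_{ij}-p_j)\le2s$. If the estimator received a fresh copy of this piece, $Y$ would be independent of the original piece given $p$. Fact 2.2(b) and group privacy therefore give
$$\mathbb P[Z_{iJ}>t]\le e^\ell\big(e^{-t^2/(2s)}+r\delta\big).$$
Integrating over $0\le t\le 2s$, with the trivial bound for $t\le\sqrt{2s\ell}$, gives $\mathbb EZ_{iJ}\le3\sqrt{s\ell}+2sre^\ell\delta$.

Laplace's rule of succession says that $\mathbb E[p\mid X]=\frac m{m+2}\bar X$. Since $Y$ and $p$ are independent given $X$,
$$\mathbb E\langle Y,\bar X\rangle=\frac{m+2}{2}\,\mathbb E\langle Y,\bar X-p\rangle=\frac{m+2}{2m}\sum_{i,J}\mathbb EZ_{iJ}\le\frac{3mk}2\Big(3\sqrt{\ell/s}+2re^\ell\delta\Big)\le0.15k.$$
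The last step uses $m\sqrt{\ell/s}\le1/60$ and $mre^\ell\delta\le1/40$. On the other hand, $\mathbb E\|\bar X\|^2\ge\mathbb E\|p\|^2=k/3$. Hence $\mathbb E\|Y-\bar X\|_1\ge\mathbb E\langle\bar X-Y,\bar X\rangle\ge k/6$. ∎

**Remark 4.3.** The corresponding statements in [GGK+24] need two qualifications.

Their Theorem 4.5 has $\ln(1/\delta)$ in place of $\Lambda$. The two agree up to constants in their range $\delta\le n^{-1-\Omega(1)}$, provided $\ln(1/\delta)\lesssim s$. Some cap is necessary. For fixed $d$, $\varepsilon=1$ and $\delta=n^{-2}$, Theorem 3.2(a) gives error $O(1/n)$, while the uncapped bound would be $\Omega(\sqrt{\ln n}/n)$.

Their Theorem 4.1 needs an upper bound on $\varepsilon$. For fixed $n$ and $d$, randomized response over a net has error exponentially small in $\varepsilon$.

## 5 Nonconvex DP Optimization via Full-Batch Gradient Descent

Let $\kappa=\Gamma H/(L\alpha)^2$.

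> **Algorithm 1: `Denoised_Gradient_Descent`**
>
> 1. Set $T=\lceil\kappa^{2/3}\rceil$ and $\sigma=4L\sqrt{T\ln(1/\delta)}/(\varepsilon n)$.
> 2. For $t=0,\dots,T-1$, draw $\xi_t\sim\mathsf N(0,\sigma^2I)$ and set
> $$g_t=\Pi(\nabla F_S(x^t)+\xi_t),\qquad x^{t+1}=x^t-g_t/H.$$
> 3. Return the iterate $\hat x=x^t$ with the smallest $\|g_t\|$.

**Theorem 5.1.** *Under the hypotheses of Theorem 1.1(a), Algorithm 1 is $(\varepsilon,\delta)$-DP, and with probability $1-\beta$,*
$$\|\nabla F_S(\hat x)\|^2\lesssim(L\alpha)^2\min\big\{\kappa,\ \kappa^{1/3}\sqrt{\ln(e+\kappa)}\big\}.$$

*Proof.* The data enter through $T$ gradients, each of $\ell_2$-sensitivity $2L/n$. Privacy follows from Fact 2.1(b).

For all $x$ and $g$, smoothness gives
$$2H\big[F_S(x)-F_S(x-g/H)\big]\ \ge\ 2\langle\nabla F_S(x),g\rangle-\|g\|^2\ =\ \|\nabla F_S(x)\|^2-\|g-\nabla F_S(x)\|^2.\tag{3}$$
If $\kappa\le1$, then $\hat x=x^0$. Taking $g=\nabla F_S(x^0)$ in (3) gives $\|\nabla F_S(x^0)\|^2\le2\Gamma H=2(L\alpha)^2\kappa$.

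Now let $\kappa>1$, and put $E=\max_t\|g_t-\nabla F_S(x^t)\|$. Summing (3) along the trajectory shows that some $t<T$ has $\|\nabla F_S(x^t)\|^2\le2\Gamma H/T+E^2$. Selecting by $\|g_t\|$ instead of $\|\nabla F_S(x^t)\|$ loses at most $2E$, so
$$\|\nabla F_S(\hat x)\|\le\sqrt{2\Gamma H/T}+3E.$$
Every $\nabla F_S(x^t)$ lies in $\mathcal K$. By Lemmas 3.1 and 2.3 and a union bound, with probability $1-\beta$,
$$E^2\le2\max_t\|\xi_t\|_*\lesssim L\sigma\sqrt{s\ln(ed/s)+\ln(T/\beta)}\lesssim(L\alpha)^2\sqrt{T\ln(eT)}.$$
Thus $\|\nabla F_S(\hat x)\|^2\lesssim(L\alpha)^2\big(\kappa/T+\sqrt{T\ln(eT)}\big)$. Substitute $T\asymp\kappa^{2/3}$. ∎

The minimum in Theorem 5.1 is $\lesssim\sqrt\kappa$, and $(L\alpha)^2\sqrt\kappa=\sqrt{\Gamma H}\,L\alpha$. This proves Theorem 1.1(a). For fixed $\Gamma,H,L$, Theorem 5.1 gives gradient norm $\tilde O(\alpha^{2/3})$, compared with $\tilde O(\alpha^{1/2})$ in [GGK+24].

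## 6 Convex DP Optimization via Output Perturbation

Assume (A.1). Translate so that $x^0=0$, and intersect $\mathcal X$ with the ball of radius $D$, which keeps $x^*$ feasible. By convexity,
$$f(x,z)-f(y,z)\le\langle\nabla f(x,z),x-y\rangle\le\|x-y\|_*.\tag{4}$$
It therefore suffices to compute a good point $y$ of low sensitivity and release it with small error in $\|\cdot\|_*$.

### 6.1 A Stable Non-Private Solution

For a convex Lipschitz function $h$ on $\mathcal X$, let $P_h(x)=\operatorname{argmin}_{u\in\mathcal X}\{h(u)+\frac12\|u-x\|^2\}$. Fix an accuracy parameter $a>0$, and put $\eta=D/(Lna)$.

> **Algorithm 2: `Proximal_Solver`**
>
> - *Empirical risk:* return $y=P_{\eta nF_S}(0)$.
> - *Population risk:* set $x^i=P_{\eta f(\cdot,z_i)}(x^{i-1})$ for $i=1,\dots,n$, and return $y=\frac1n\sum_{i=0}^{n-1}x^i$.

**Lemma 6.1.** *In both cases $y$ has $\ell_2$-sensitivity at most $\Delta:=2\eta L=2D/(na)$. In the first case, $F_S(y)-F_S(x^*)\le LDa/2$. In the second, if $a\ge n^{-1/2}$, then with probability $1-\beta$,*
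$$F_{\mathcal D}(y)-F_{\mathcal D}(x^*)\le LDa+3LD\sqrt{\ln(1/\beta)/n}.$$

*Proof.* By strong convexity, $v=P_h(x)$ satisfies
$$h(v)+\tfrac12\|v-x\|^2+\tfrac12\|v-u\|^2\le h(u)+\tfrac12\|u-x\|^2\qquad\text{for all }u\in\mathcal X.\tag{5}$$

*Sensitivity.* Let $v'=P_{h'}(x')$. Adding (5) with $u=v'$ to its counterpart for $v'$ with $u=v$ gives
$$\|v-v'\|^2\le\langle v-v',x-x'\rangle+(h-h')(v')-(h-h')(v).$$
Hence $\|v-v'\|\le\|x-x'\|+\operatorname{Lip}(h-h')$. Changing one data point changes $h$ in a single step, by a $2\eta L$-Lipschitz function. So every iterate, and hence $y$, moves by at most $2\eta L$.

*Empirical risk.* Take $u=x^*$ in (5) to get $F_S(y)-F_S(x^*)\le D^2/(2\eta n)=LDa/2$.

*Population risk.* Lipschitzness and the AM–GM inequality give
$$\eta f(x^{i-1},z_i)\le\eta f(x^i,z_i)+\tfrac12\|x^i-x^{i-1}\|^2+\tfrac12\eta^2L^2.$$
Apply (5) with $u=x^*$ and telescope:
$$\frac1n\sum_{i=1}^n\big[f(x^{i-1},z_i)-f(x^*,z_i)\big]\le\frac{D^2}{2\eta n}+\frac{\eta L^2}2\le LDa.$$
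The $i$th summand lies in $[-2LD,2LD]$ and has conditional mean $F_{\mathcal D}(x^{i-1})-F_{\mathcal D}(x^*)$. Apply Fact 2.2(b) to the negated summands, and then Jensen's inequality. ∎

### 6.2 Releasing the Solution

For pure-DP we need $\ell_1$-sensitivity. It is supplied by the signed square $\phi(x)=(x_j|x_j|)_{j\le d}$. For real $u,v$,
$$\tfrac12(u-v)^2\ \le\ \big|\,u|u|-v|v|\,\big|\ \le\ |u-v|\,(|u|+|v|).\tag{6}$$
Indeed, the middle term equals the right side when the signs agree. Otherwise it equals $u^2+v^2$, and $|u-v|=|u|+|v|$.

> **Algorithm 3: `Private_Release`**
>
> - *Approximate-DP:* draw $\xi\sim\mathsf N(0,\sigma^2I)$ with $\sigma=2\Delta\sqrt{\ln(1/\delta)}/\varepsilon$. Return a point $\hat x\in\mathcal X$ minimizing $\|\hat x-(y+\xi)\|_*$.
> - *Pure-DP:* draw i.i.d. Laplace noise $\xi$ of scale $2D\Delta/\varepsilon$. Return a point $\hat x\in\mathcal X$ minimizing $\|\phi(\hat x)-(\phi(y)+\xi)\|_\infty$.

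*Proof of Theorem 1.1(b)–(d).* The first release is private by Fact 2.1(b). Since $y$ is feasible, the triangle inequality and Lemma 2.3 give, with probability $1-\beta/2$,
$$\|\hat x-y\|_*\le2\|\xi\|_*\lesssim LD\alpha^2/a.$$

For the second release, (6) and Cauchy–Schwarz give $\|\phi(y)-\phi(y')\|_1\le2D\|y-y'\|$. So it is private by Fact 2.1(a). Using (6) again and the feasibility of $y$,
$$\|\hat x-y\|_\infty^2\le2\|\phi(\hat x)-\phi(y)\|_\infty\le4\|\xi\|_\infty .$$
By (1) and Fact 2.1(a), with probability $1-\beta/2$,
$$\|\hat x-y\|_*\le2L\sqrt{s\|\xi\|_\infty}\lesssim LD\sqrt{\rho/a}.$$

Choose $a=\alpha$ in the first case and $a=\rho^{1/3}$ in the second. For the population risk, raise $a$ to $n^{-1/2}$ if it is smaller. In every case $\|\hat x-y\|_*\lesssim LDa$. Conclude with (4) and Lemma 6.1, applied with $\beta/2$. ∎

### 6.3 Other Prefactors under Pure-DP

Part (e) improves on (c) only when $HD<L$ or $B<LD$. We prove it so that the exact parameter dependence in [GGK+24] is covered too.

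*Proof of Theorem 1.1(e).* Under (A.2), put $a=(\rho HD/L)^{1/3}$, so that the target is $LDa$. If $a>HD/L$, return $0$, whose excess risk is at most $HD^2/2\le LDa$.

Otherwise compute $y=P_{\eta nF_S}(0)$ over all of $\mathbb R^d$. The sensitivity and empirical risk bounds of Lemma 6.1 still hold, since their proofs did not use the restriction to the ball. Now $y=-\eta\sum_i\nabla f(y,z_i)$, and differences of gradients are $2s$-sparse. So the $\ell_1$-sensitivity of $y$ is at most
$$\eta\sqrt{2s}\,(nH\Delta+2L)\lesssim\frac{\sqrt s\,HD^2}{nLa^2}.$$
Release $y$ with Laplace noise. By (1), (4) and Fact 2.1(a), this adds risk $\lesssim HD^2\rho/a^2=LDa$.

Under (A.3), define $\tau$ by $L\sqrt s\,\tau=(L^2D^2B\rho)^{1/3}$. If $\tau\ge D$, return $0$, whose excess risk is at most $LD$.

Otherwise, for $x\in\mathcal X$, round the coordinates of $x/\tau$ toward zero. The resulting integer vector $w$ has $\|w\|_1\le\|w\|^2\le D^2/\tau^2$, so at most $(2d+1)^{D^2/\tau^2}$ vectors occur. Keeping one point of $\mathcal X$ for each gives an $\ell_\infty$-net of radius $2\tau$.

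Run the exponential mechanism on this net with score $F_S(x)-F_S(0)$, which has sensitivity $2B/n$. By (1), (4) and Fact 2.1(c), the excess risk is
$$\lesssim L\sqrt s\,\tau+\frac{BD^2\rho}{s\tau^2}=2(L^2D^2B\rho)^{1/3}.\qquad∎$$
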